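# When Is Gradient All You Get?

Claude

*Autonomous unpublished manuscript*

## Consensus Hopping is a Minimizing Movement Scheme Only for Quadratic Objectives

**Abstract.** Consensus hopping (CH) links consensus-based optimization to gradient descent, because each of its steps approximates a step of the minimizing movement scheme (MMS). In this paper, we ask for which objective functions the approximation is exact. We prove that, in every dimension and without assuming convexity or smoothness, this happens only for quadratics. Equivalently, under Gaussian noise the posterior mean is a posterior mode for every observation only if the prior is Gaussian. The statement is a nonlocal counterpart of the Jörgens–Calabi–Pogorelov theorem, and we prove it with a pair of martingales. It is also stable. For smooth semi-convex objectives, the worst-case distance between a CH step and an MMS step is comparable, up to a logarithm, to the distance of the gradient from affine maps at the sampling scale. The logarithm is necessary precisely in dimensions $d\ge2$.

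## 1 Introduction

Many derivative-free methods draw samples, weight them by their objective values, and move to the weighted average. Examples are consensus-based optimization (CBO) [22], model predictive path integral control, and related evolution strategies [10]. Riedl, Klock, Geldhauser and Fornasier [23] explain the gradient-like behavior of CBO by comparing it with an idealized method, consensus hopping. They then use a quantitative Laplace principle to compare consensus hopping with implicit gradient descent, that is, with the minimizing movement scheme.

The second comparison has been refined considerably [14, 18, 24], in the form of upper bounds on the error. In this work, we take the opposite direction. *For which objectives is there no error at all, and what does a small error reveal about the objective?*

**Contributions.** We show that the two schemes agree exactly if and only if the objective is quadratic (Theorem 3.1). The parameters are fixed, so no asymptotic expansion is available. We then bound the error from both sides and show that neither bound can be improved (Theorem 3.2). This gives a converse to the known convergence rates: the rate determines the Hölder regularity of the Hessian, and no nonquadratic objective beats the rate $1/\alpha$ (Corollary 3.3). For coercive objectives, we also show that other step sizes and explicit gradient steps produce no further exact cases (Theorem 3.4).

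**Organization.** Section 2 lists the assumptions, Section 3 states the results, and Section 4 reviews earlier work. Section 5 proves the main result and Section 6 concludes. Appendix A collects the cited facts (F1)–(F7). Appendices B and C contain the remaining proofs.

**Notation.** We write $|\cdot|$ for Euclidean norms, $B_r(x)$ for closed balls, and $\preceq$ for the order of symmetric matrices. A *quadratic* is a polynomial of degree at most two. Positive constants $c,C$ may change from line to line.

## 2 The classes of objective functions

Fix a weight parameter $\alpha>0$ and a sampling width $\sigma>0$ (called $\widetilde\sigma$ in [23]). Each result uses one of the following conditions.

- **A1.** $\mathcal E:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is Borel, and $0<\int e^{-\alpha\mathcal E(x)-|x-z|^2/2\sigma^2}dx<\infty$ for all $z$.
- **A2.** $\mathcal E\in\mathcal C^1(\mathbb R^d)$, and $\kappa^{-1}\mathrm{Id}\preceq\mathrm{Id}+\alpha\sigma^2\nabla^2\mathcal E\preceq\kappa\,\mathrm{Id}$ holds in the sense of distributions for some $\kappa\ge1$.
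- **A3.** $\mathcal E\in\mathcal C(\mathbb R^d)$, and $\mathcal E(x)\to\infty$ as $|x|\to\infty$.

A1 only says that consensus hopping is well defined, and it follows from each of the other two. A2 holds if $\mathcal E$ is $L$-smooth and $\Lambda$-convex with $1+\alpha\sigma^2\Lambda>0$, which covers the setting of the main theorem of [23].

## 3 Consensus hopping and the main result

The CH scheme iterates the map
$$T(z)=\frac{\int x\,e^{-\alpha\mathcal E(x)-|x-z|^2/2\sigma^2}\,dx}{\int e^{-\alpha\mathcal E(x)-|x-z|^2/2\sigma^2}\,dx}.$$
The MMS with step size $\tau>0$ moves from $z$ to a point of
$$\operatorname{prox}_\tau(z)=\operatorname*{arg\,min}_x\Big\{\mathcal E(x)+\frac1{2\tau}|x-z|^2\Big\}.$$
For $\tau=\alpha\sigma^2$, these are the mean and the set of modes of the same probability density.

**Theorem 3.1 (CH is an MMS only for quadratics, main result).** *Let $\mathcal E$ satisfy A1 and let $\tau=\alpha\sigma^2$. Then*
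$$T(z)\in\operatorname{prox}_\tau(z)\qquad\text{for all }z\in\mathbb R^d\tag{1}$$
*if and only if $\mathcal E$ is a quadratic with $\mathrm{Id}+\tau\nabla^2\mathcal E\succ0$.*

The theorem has a statistical reading. Let a signal with any prior density $f$ be observed in additive Gaussian noise, and take $\alpha=1$ and $\mathcal E=-\log f$. If, at a single noise level, the posterior mean maximizes the posterior density for every observation, then $f$ is Gaussian.

Under A2, $\operatorname{prox}_\tau$ is single-valued for $\tau=\alpha\sigma^2$. We measure the error of CH and the distance of $\mathcal E$ from the quadratics by
$$\mathrm{err}=\sup_z|T(z)-\operatorname{prox}_\tau(z)|,\qquad W(r)=\sup_x\ \min_{\ell\text{ affine}}\ \max_{B_r(x)}|\nabla\mathcal E-\ell|.$$

**Theorem 3.2 (Two-sided quantitative Laplace principle).** *Let $\mathcal E$ satisfy A2, and set $\tau=\alpha\sigma^2$ and $w=\tau W(\sigma)$. With constants depending only on $d$ and $\kappa$,*
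$$\frac{c\,w}{\log(2+\sigma/w)}\le\mathrm{err}\le Cw,$$
*where the left-hand side is $0$ if $w=0$. For $d=1$ the logarithm can be omitted. For $d\ge2$ and $\kappa=2$, each bound is attained, up to a constant factor, along a sequence of objectives with $0<w/\sigma\to0$.*

**Corollary 3.3 (The rate determines the regularity).** *Fix $\tau>0$, let $\alpha\to\infty$ with $\sigma^2=\tau/\alpha$, and let $\mathcal E$ satisfy A2.*

1. *For $\gamma\in(0,1)$, we have $\mathrm{err}=\mathcal O(\alpha^{-(1+\gamma)/2})$ if and only if $\mathcal E\in\mathcal C^2$ and $\nabla^2\mathcal E$ is globally $\gamma$-Hölder continuous.*
2. *If $\liminf\alpha\cdot\mathrm{err}=0$, then $\mathcal E$ is a quadratic.*

The comparison in [23] uses the step size $2\alpha\sigma^2$, and it ends with an explicit gradient step. The next result covers both variations.

**Theorem 3.4 (Other step sizes and explicit steps).** *Let $\mathcal E$ satisfy A3 and let $\tau>0$ be arbitrary.*

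1. *If (1) holds, then $\tau=\alpha\sigma^2$, and hence $\mathcal E$ is a quadratic.*
2. *Let $\mathcal E\in\mathcal C^1$. Then $T(z)=z-\tau\nabla\mathcal E(z)$ for all $z$ if and only if $\mathcal E=\frac\Lambda2|\cdot-x^*|^2+\mathrm{const}$ for some $x^*$ and $\Lambda>0$, and $\tau=\alpha\sigma^2/(1+\alpha\sigma^2\Lambda)$.*

**Remark 3.5 (The error persists in the limit).** Let $\mathcal E$ satisfy A2 and be $\Lambda$-convex with $\Lambda>0$, and let $\tau=\alpha\sigma^2$. For the objective $\mathcal E-\langle b,\cdot\rangle$, the CH map is $T(\cdot+\tau b)$. By (F3), $0\preceq\nabla T\preceq(1+\tau\Lambda)^{-1}\mathrm{Id}$, so CH converges to a point $x_b$. The true minimizer satisfies $x_b^*=\operatorname{prox}_\tau(x_b^*+\tau b)$, and $x_b^*+\tau b$ ranges over $\mathbb R^d$. Moreover, $x_b^*-T(x_b^*+\tau b)=(\mathrm{Id}-M)(x_b^*-x_b)$ for an average $M$ of $\nabla T$. Therefore
$$\mathrm{err}\le\sup_b|x_b-x_b^*|\le\Big(1+\frac1{\tau\Lambda}\Big)\mathrm{err}.$$
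Theorem 3.2 thus also describes the worst-case bias of the limit of CH over linear perturbations of $\mathcal E$.

## 4 Consensus hopping approximates the proximal map

Let us recall what is known about $T$. It appears as a posterior mean in [8], and as a zero-order approximation of the proximal map in [20, 24]. Global convergence of CH is studied in [10]. The error bounds closest to ours are due to Morales, Pérez-Aros and Vilches [18]; see also [14]. For $\Lambda$-convex objectives and $\tau=\alpha\sigma^2$, they prove
$$\mathrm{err}\le\sqrt{\frac{d\tau}{\alpha(1+\tau\Lambda)}},$$
show that this rate is sharp over the class, and obtain $\mathcal O(1/\alpha)$ under additional smoothness. The upper bound in Theorem 3.2 is an elementary interpolation between these two rates. The new part is the lower bound, which holds for each individual objective.

Gribonval [11] showed that a posterior mean under Gaussian noise is always the proximal map of *some* function. Naldi et al. [19] use this to analyze CH at fixed $\alpha$. Theorem 3.1 decides when that function can be $\mathcal E$ itself. For comparisons of posterior means and modes, see [6, 21].

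Related characterizations of the Gaussian law are known. Letac, Mattner and Piccioni [15] treat exponential families all of whose members are symmetric, and families on the line whose natural parameter is a median. Barnes et al. [2] characterize priors with linear optimal estimators. Hypothesis (1) prescribes neither symmetry nor linearity: it equates two unknown nonlinear maps. The classical Jörgens–Calabi–Pogorelov theorem was applied to exponential families in [13], under a hypothesis on the determinant of the covariance. To our knowledge, Theorem 3.1 has not been proved before.

## 5 Exact consensus hopping forces a quadratic objective

**From CH to an exponential family.** Set
$$V(x)=\alpha\mathcal E(\sigma x)+\tfrac12|x|^2,\qquad\Psi(t)=\log\int e^{\langle t,x\rangle-V(x)}dx.$$
For $\tau=\alpha\sigma^2$ we have $T(\sigma t)=\sigma\nabla\Psi(t)$ and $\operatorname{prox}_\tau(\sigma t)=\sigma\operatorname{arg\,min}(V-\langle t,\cdot\rangle)$. By (F1), $\nabla\Psi$ is a diffeomorphism onto an open convex set $\Omega$ that carries the measure $e^{-V}dx$. For $y\in\Omega$, define
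$$g(y)=(\nabla\Psi)^{-1}(y),\qquad H(y)=\nabla g(y),\qquad\mu_y(dx)=e^{\langle g(y),x\rangle-V(x)-\Psi(g(y))}dx.$$
The probability measure $\mu_y$ has mean $y$ and covariance $H(y)^{-1}$.

**From exactness to a nonlocal Monge–Ampère equation.** Let
$$D(x,y)=V(x)-V(y)-\langle g(y),x-y\rangle,\qquad\rho(x,y)=\langle x-y,g(x)-g(y)\rangle.$$
We will see that (1) makes $\int e^{-D(x,y)}dx$ independent of $y$. Replacing $D$ by its second-order Taylor polynomial would turn this into $\det\nabla^2V=\mathrm{const}$, whose entire convex solutions are quadratics. At fixed $\alpha$ that replacement is not justified, so it serves only as a guide.

**From the equation to two martingales.** Consider the Markov chain with $X_0=y$ and $X_{k+1}\sim\mu_{X_k}$. We write $\mathbb E_y$ for its expectation and $Pu(y)=\int u\,d\mu_y$. Under (1), both $X_k$ and $g(X_k)$ are martingales, and both $H(X_k)$ and $H(X_k)^{-1}$ are submartingales. The first step below plays the role of Pogorelov's estimate, and the second that of the Evans–Krylov theorem. In this section, constants may depend on $V$, but not on points of $\mathbb R^d$ or on the time $n$.

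### 5.1 Proof of the main result, Theorem 3.1

If $\mathcal E$ is a quadratic as stated, every $\mu_y$ is Gaussian and (1) holds. Conversely, assume (1). By Proposition 5.1 below, $\Omega=\mathbb R^d$ and $\nabla^2V=H$. We show that $H$ is constant.

**The Hessian is bounded above and below.** Let $(X_n)$ and $(X_n')$ be independent chains started at $y$ and $y'$. We have the three-point identity
$$\langle x-y,g(x')-g(y)\rangle=D(x,y)+D(y,x')-D(x,x').$$
By $0\le D\le\rho$ and the quasi-triangle inequality in (3), its absolute value is at most $C\big(\rho(x,y)+\rho(x',y')+\rho(y,y')\big)$. Independence, the covariance bounds (7) and the moment bound (5) give, for $n$ a power of two,
$$n^2\operatorname{tr}\big(H(y)^{-1}H(y')\big)\le\mathbb E\langle X_n-y,\,g(X_n')-g(y)\rangle^2\le C\big(n^2+\rho(y,y')^2\big).$$
Letting $n\to\infty$ yields $\operatorname{tr}(H(y)^{-1}H(y'))\le C$ for all $y,y'$. Hence $c\,\mathrm{Id}\preceq H\preceq C\,\mathrm{Id}$.

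**The Hessian is constant.** By (6), $\langle H(X_n)v,v\rangle$ is a bounded submartingale for every $v$. Thus $H(X_n)$ converges almost surely to a positive definite matrix $H_\infty$. Applying the gradient bound (8) to the entries of $H$ gives $|\nabla P^nH|\le Cn^{-1/2}$. Consequently,
$$H_*:=\mathbb E_yH_\infty=\lim_nP^nH(y)$$
does not depend on $y$. By the Markov property, $\mathbb E_y[H_\infty\mid X_0,\dots,X_n]=H_*$ for every $n$, and so $H_\infty=H_*$ almost surely. Iterating (6) and using bounded convergence, we obtain
$$H(y)\preceq\lim_nP^nH(y)=H_*,\qquad H(y)^{-1}\preceq\lim_nP^n(H^{-1})(y)=H_*^{-1}.$$
Inversion reverses the order, so $H(y)=H_*$ for all $y$. ∎

### 5.2 Technical details on the Markov chain

Throughout, we assume A1 and (1) with $\tau=\alpha\sigma^2$.

**Proposition 5.1 (Exactness yields a quasi-metric).** *We have $\Omega=\mathbb R^d$, $V$ is smooth with $\nabla V=g$, and for a constant $Z$,*
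$$\mu_y(dx)=Z^{-1}e^{-D(x,y)}dx.\tag{2}$$
*Moreover, there is $\theta\ge1$ such that, for all $x,y,z$,*
$$0\le D(x,y)\le\rho(x,y)\le(1+\theta)D(x,y),\qquad\rho(x,z)\le2\theta\max\{\rho(x,y),\rho(y,z)\}.\tag{3}$$

*Proof.* By (1), each $y\in\Omega$ minimizes $V-\langle g(y),\cdot\rangle$. So $V$ is finite on $\Omega$, and for $x,y\in\Omega$,
$$\langle g(y),x-y\rangle\le V(x)-V(y)\le\langle g(x),x-y\rangle.$$
Thus $V$ is smooth and strictly convex on $\Omega$, with $\nabla V=g$. The function $\Psi(g(y))-\langle g(y),y\rangle+V(y)$ has zero gradient. Calling its value $\log Z$ gives (2) on $\Omega$.

Each $\mu_y$ is therefore log-concave with maximal density $Z^{-1}$. By (F2), $\det\nabla^2\Psi$ lies between two positive constants on all of $\mathbb R^d$, and so (F4) applies to $\Psi$. The definition of $Z$ gives $D(x,y)=D_\Psi(g(y),g(x))$, where $D_\Psi$ is the Bregman divergence of $\Psi$. Since $\rho(x,y)=D(x,y)+D(y,x)$, (F4) yields (3) on $\Omega$.

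Suppose that $y\in\Omega$ and $y+v\in\partial\Omega$, and put $\phi(r)=D(y+rv,y)$ for $0<r<1$. Then
$$r\phi'(r)=\rho(y+rv,y)\le(1+\theta)\phi(r).$$
So $\phi(r)$ and $\rho(y+rv,y)$ stay bounded as $r\uparrow1$. Hence $g(y+rv)$ stays in a sublevel set of $D_\Psi(\cdot,g(y))$, which is bounded because $\Psi$ is strictly convex. Any limit point $t$ satisfies $y+v=\nabla\Psi(t)\in\Omega$, a contradiction. ∎

**Proposition 5.2 (The chain is diffusive).** *The processes $X_n$ and $g(X_n)$ are square-integrable martingales, and*
$$\mathbb E_y\big[(X_1-y)(g(X_1)-g(y))^\top\big]=\mathrm{Id}.\tag{4}$$
*For $n$ a power of two,*
$$\mathbb E_y\,\rho(X_n,y)^2\le Cn^2.\tag{5}$$

*Proof.* By convexity, $D(\frac{x+y}2,y)\le\frac12D(x,y)$. With (2), this gives $\mathbb E_ye^{D(X_1,y)/2}\le2^d$. By (3), $\sup_y\mathbb E_y\rho(X_n,y)^2$ is then finite for each $n$. The strictly convex functions $D(\cdot,y)$ and $D_\Psi(\cdot,g(y))$ attain their minima, so they grow at least linearly. Hence $|x|+|g(x)|\le C_y(1+\rho(x,y))$, which proves square integrability.

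We know that $\mathbb E_yX_1=y$. Since $\nabla_xe^{-D(x,y)}=-(g(x)-g(y))e^{-D(x,y)}$, integration by parts gives $\mathbb E_yg(X_1)=g(y)$ and (4). Orthogonality of martingale increments then yields
$$\mathbb E_y\,\rho(X_n,y)=nd.$$

By (3) and (F5), there are a metric $\delta$ and $q\ge1$ with $c\rho\le\delta^q\le C\rho$. For $a,b\ge0$,
$$(a+b)^{2q}\le\tfrac32(a^{2q}+b^{2q})+Ca^qb^q.$$
Indeed, the first term suffices if $\min(a,b)/\max(a,b)$ is small, and the second suffices otherwise. Take $a=\delta(X_n,y)$ and $b=\delta(X_{2n},X_n)$. By the Markov property, $M(n)=\sup_y\mathbb E_y\delta(X_n,y)^{2q}$ satisfies
$$M(2n)\le3M(n)+Cn^2.$$
Since $3<4$, the sequence $4^{-j}M(2^j)$ is bounded. ∎

**Proposition 5.3 (The Hessian and its inverse are subharmonic).** *We have*
$$H\preceq PH,\qquad H^{-1}\preceq P(H^{-1}),\tag{6}$$
$$\operatorname{Cov}_y(X_n)\succeq nH(y)^{-1},\qquad\operatorname{Cov}_y(g(X_n))\succeq nH(y).\tag{7}$$
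*With $\Gamma(u)=\langle H^{-1}\nabla u,\nabla u\rangle$, every bounded smooth $u$ satisfies*
$$n\,\Gamma(P^nu)\le\|u\|_\infty^2.\tag{8}$$

*Proof.* The Brascamp–Lieb inequality (F3) reads $\operatorname{Var}_{\mu_y}(u)\le P\Gamma(u)(y)$. Linear $u$ give $H^{-1}\preceq P(H^{-1})$, and $u=\langle v,g\rangle$ gives $\operatorname{Cov}_{\mu_y}(g)\preceq PH(y)$. By (4),
$$0\preceq\operatorname{Cov}_y\big(g(X_1)-H(y)X_1\big)=\operatorname{Cov}_{\mu_y}(g)-H(y).$$
This proves (6). Summing the covariances of the martingale increments gives
$$\operatorname{Cov}_y(X_n)=\sum_{k<n}P^k(H^{-1})(y),\qquad\operatorname{Cov}_y(g(X_n))\succeq\sum_{k<n}P^kH(y).$$
In particular, all these expectations are finite, and (7) follows from (6).

For (8), we adapt the proof of the reverse local Poincaré inequality [1] to discrete time. Differentiating under the integral gives $\nabla Pu(y)=H(y)\operatorname{Cov}_y(X_1,u(X_1))$. By Cauchy–Schwarz and (F3),
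$$\Gamma(Pu)\le P(u^2)-(Pu)^2\le P\Gamma(u).$$
Therefore
$$P^n(u^2)-(P^nu)^2=\sum_{k<n}P^k\Big[P\big((P^{n-k-1}u)^2\big)-(P^{n-k}u)^2\Big]\ge\sum_{k<n}P^k\Gamma(P^{n-k}u)\ge n\,\Gamma(P^nu).\qquad∎$$

## 6 Conclusions

We have shown that consensus hopping reproduces implicit gradient descent only on quadratics. Under A2, its worst-case error measures how far the objective is from a quadratic at the sampling scale, up to a logarithm that cannot be removed for $d\ge2$. Some deterministic error in this step of the analysis of [23] is thus intrinsic, and no refinement of the Laplace principle can eliminate it.

Our results concern CH with exact integrals. The constant in our lower bound comes from compactness arguments, and its dependence on the dimension remains open.

## Appendix A. Facts used in the proofs

**(F1) Exponential families** [5]. Suppose the logarithmic Laplace transform $\Psi$ of a nonzero absolutely continuous measure is finite on $\mathbb R^d$. Then $\Psi$ is smooth, and $\nabla\Psi$ and $\nabla^2\Psi\succ0$ are the mean and covariance of the tilted measure. The map $\nabla\Psi$ is a diffeomorphism onto the interior of the convex hull of the support.

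**(F2) Log-concave densities** [16]. A log-concave probability density $f$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $c_d\le(\det\Sigma)^{1/2}\sup f\le C_d$.

**(F3) Brascamp–Lieb inequality** [3]. Let $\mu\propto e^{-U}dx$ be a probability measure with $U\in\mathcal C^2(\mathbb R^d)$ and $\nabla^2U\succ0$. Then $\operatorname{Var}_\mu(u)\le\int\langle(\nabla^2U)^{-1}\nabla u,\nabla u\rangle\,d\mu$ for $u\in\mathcal C^1\cap L^2(\mu)$. Together with the Cramér–Rao inequality and mollification, this shows that distributional bounds $0\prec a\,\mathrm{Id}\preceq\nabla^2U\preceq b\,\mathrm{Id}$ imply $b^{-1}\mathrm{Id}\preceq\operatorname{Cov}\mu\preceq a^{-1}\mathrm{Id}$.

**(F4) Engulfing property** [12]. Let $u\in\mathcal C^2(\mathbb R^d)$ be convex, with $\det\nabla^2u$ between two positive constants. Put $D_u(s,t)=u(s)-u(t)-\langle\nabla u(t),s-t\rangle$. There is $\theta\ge1$ such that $D_u(r,s)\le\theta\max\{D_u(r,t),D_u(s,t)\}$ for all $r,s,t$. In particular, $D_u(t,s)\le\theta D_u(s,t)$.

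**(F5) Metrization** [17]. Let $\rho\ge0$ be symmetric, vanish exactly on the diagonal, and satisfy $\rho(x,z)\le C(\rho(x,y)+\rho(y,z))$. Then $\rho$ is comparable to $\delta^q$ for some metric $\delta$ and some $q\ge1$.

**(F6) Jörgens–Calabi–Pogorelov theorem** [9]. Suppose convex functions $u_j\in\mathcal C^2(\mathbb R^d)$ converge locally uniformly to $u$, and $\det\nabla^2u_j$ converges locally uniformly to a constant $a>0$. Then $u$ is an entire Alexandrov solution of $\det\nabla^2u=a$, and hence a quadratic.

**(F7) Campanato's criterion** [7]. If $\gamma\in(0,1)$ and $W(r)\le Cr^{1+\gamma}$ for all $r>0$, then $\mathcal E\in\mathcal C^2$ and $\nabla^2\mathcal E$ is globally $\gamma$-Hölder continuous.

## Appendix B. Proof details for Theorem 3.2 and Corollary 3.3

We assume A2 and keep the definitions of $V,\Psi,g,H,\mu_y$, but we no longer assume (1). Constants depend only on $d$ and $\kappa$. Here $\Omega=\mathbb R^d$, and both $\nabla^2V$ and $H$ lie between $\kappa^{-1}\mathrm{Id}$ and $\kappa\,\mathrm{Id}$, the latter by (F3). Set
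$$\varepsilon=\frac{\mathrm{err}}\sigma=\|\nabla\Psi-(\nabla V)^{-1}\|_\infty,\qquad\omega(r)=\frac{\tau W(r\sigma)}\sigma=\sup_x\min_{\ell}\max_{B_r(x)}|\nabla V-\ell|,$$
and $\omega=\omega(1)\le\kappa$. The claim of Theorem 3.2 becomes $c\,\omega/\log(2+1/\omega)\le\varepsilon\le C\omega$.

### B.1 Preliminary estimates and the upper bound

Since $\nabla V$ is bi-Lipschitz,
$$\kappa^{-1}\varepsilon\le\|\nabla V-g\|_\infty\le\kappa\varepsilon.\tag{9}$$
For $X\sim\mu_y$ and any polynomial $\phi$, integration by parts gives
$$\mathbb E_y\big[(\nabla V(X)-g(y))\,\phi(X-y)\big]=\mathbb E_y\nabla\phi(X-y).\tag{10}$$
If $\hat x$ is the mode of $\mu_y$, it follows that $\kappa^{-1}\mathbb E_y|X-\hat x|^2\le\mathbb E_y\langle\nabla V(X)-g(y),X-\hat x\rangle=d$. So $\varepsilon\le\sqrt{d\kappa}$, which is the known bound from Section 4.

The density of $X-y$ is proportional to $e^{-U_y}$, where $U_y(z)=V(y+z)-V(y)-\langle g(y),z\rangle$. By (9),
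$$c|z|^2-C\le U_y(z)\le C|z|^2+C.\tag{11}$$
In particular, all moments of $X-y$ are bounded uniformly in $y$.

If $\ell$ is a best affine approximation of $\nabla V$ on $B_r(y)$, then
$$|\nabla V(y+z)-\ell(y+z)|\le C\omega(r)(1+|z|/r)^2\quad\text{for all }z.\tag{12}$$
To see this, join $y$ to $y+z$ by $\mathcal O(1+|z|/r)$ balls of radius $r$ whose centers are $r/2$ apart. Consecutive best approximations differ by at most $2\omega(r)$ on a ball of radius $r/2$, and hence by at most $C\omega(r)(1+|z|/r)$ at $y+z$. Summing these differences gives (12).

**Lemma B.1.** *We have $\varepsilon\le C\omega$ and $\|\nabla^2g\|_\infty\le C\omega$.*

*Proof.* Take $\ell$ as in (12) with $r=1$. We have $g(y)=\mathbb E_y\nabla V(X)$ by (10), and $\mathbb E_y\ell(X)=\ell(y)$. Hence $|g(y)-\nabla V(y)|\le C\omega$, and (9) gives the first claim.

Since $g=(\nabla\Psi)^{-1}$, the second claim follows once the third central moments $\nabla^3\Psi(g(y))$ of $\mu_y$ are $\mathcal O(\omega)$. By (11), we may assume $\omega\le1/(2\kappa)$. Comparing the values at $y\pm v$ shows that $B=\nabla\ell$ satisfies $\langle Bv,v\rangle\ge\kappa^{-1}-\omega$ for unit vectors $v$. Thus $|B^{-1}|\le C$. With $z=X-y$, we have $\nabla V(X)-g(y)=Bz+\mathcal O(\omega(1+|z|)^2)$. For $\phi=z_iz_j$, the right-hand side of (10) vanishes, and so $|B\,\mathbb E_y[z\,z_iz_j]|\le C\omega$. ∎

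### B.2 Comparing the sampling scale with larger scales

**Lemma B.2.** *For all $y,y'$ and $r\ge2$,*
$$|\log\det H(y)-\log\det H(y')|\le C(\varepsilon|y-y'|+\omega),\tag{13}$$
$$\omega\le C_0\big(\varepsilon\log r+r\omega^2+r^{-2}\omega(r)\big).\tag{14}$$
*If $d=1$, then also $\omega\le C(\varepsilon+\omega^2)$.*

*Proof.* Fix $y_0$ and put $H_0=H(y_0)$. By (9) and Lemma B.1,
$$\big|U_y(z)-\tfrac12\langle H_0z,z\rangle\big|\le C\omega(1+|y-y_0|)(1+|z|)^3.$$
Using (11) and $|e^{-a}-e^{-b}|\le|a-b|e^{-\min(a,b)}$, we obtain
$$\int(1+|z|^2)\big|e^{-U_y(z)}-e^{-\langle H_0z,z\rangle/2}\big|\,dz\le C\omega(1+|y-y_0|).\tag{15}$$
Both exponentials have integrals in $[c,C]$, so (15) also holds for the normalized densities.

The function $F(y)=\log\int e^{-U_y}=\Psi(g(y))-\langle g(y),y\rangle+V(y)$ has gradient $\nabla V-g$, and is therefore $\kappa\varepsilon$-Lipschitz. Taking $y_0=y$ in (15) gives $F=\frac d2\log2\pi-\frac12\log\det H+\mathcal O(\omega)$. This proves (13).

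Let $G$ denote convolution with $\mathcal N(0,H_0^{-1})$, and put $f=g-Gg$. The remainder $g(y+z)-g(y)-H(y)z$ is $\mathcal O(\omega|z|^2)$. Its Gaussian average is $-f(y)$. Its average over $z=X-y$ is $\mathbb E_y(g-\nabla V)(X)=\mathcal O(\varepsilon)$. By (15),
$$|f(y)|\le C\big(\varepsilon+\omega^2(1+|y-y_0|)\big).\tag{16}$$
Differentiating the Gaussian kernel gives, for $k\ge1$ and $u$ of polynomial growth,
$$|\nabla^2G^ku(y)|\le\frac Ck\int|u(y+\sqrt k\,z)|\,e^{-c|z|^2}dz.$$
Let $n=\lceil r^2\rceil$ and write $Gg=G^ng+\sum_{k=1}^{n-1}G^kf$. If $\ell$ is a best affine approximation of $\nabla V$ on $B_r(y_0)$, then $\nabla^2G^ng=\nabla^2G^n(g-\ell)$. Hence (9), (12) and (16) give, on $B_1(y_0)$,
$$|\nabla^2Gg|\le C\,\frac{\varepsilon+\omega(r)}{r^2}+C\sum_{k=1}^{n-1}\Big(\frac\varepsilon k+\frac{\omega^2}{\sqrt k}\Big).$$
On the same ball, $|\nabla V-Gg|\le C(\varepsilon+\omega^2)$. Approximating $\nabla V$ by the first-order Taylor polynomial of $Gg$ at $y_0$, and taking the supremum over $y_0$, proves (14).

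If $d=1$, then $(Gg)''=K*f$, where $K$ has Fourier transform $-\xi^2/(e^{\xi^2/2H_0}-1)$. This is a Schwartz function, uniformly in $H_0\in[\kappa^{-1},\kappa]$. So (16) gives $|(Gg)''|\le C(\varepsilon+\omega^2)$ on $B_1(y_0)$, and we conclude as before. ∎

**Lemma B.3.** *Let $V_j$ be a sequence with common $d$ and $\kappa$, and let $r_j\ge1$. If $\omega_j\to0$ and $r_j\varepsilon_j\to0$, then $\omega_j(r_j)/r_j\to0$.*

*Proof.* For arbitrary centers $y_j$, define convex functions $u_j$ by $u_j(0)=0$ and
$$\nabla u_j(x)=\big(g_j(y_j+r_jx)-g_j(y_j)\big)/r_j.$$
Their Hessians $H_j(y_j+r_jx)$ lie between $\kappa^{-1}\mathrm{Id}$ and $\kappa\,\mathrm{Id}$. Every subsequence therefore has a further subsequence along which $u_j$ converges in $\mathcal C^1_{\rm loc}$ and, by (13), $\det\nabla^2u_j$ converges locally uniformly to a positive constant. By (F6), the limit is a quadratic. With (9), $\nabla V_j$ is then within $o(r_j)$ of an affine map on $B_{r_j}(y_j)$. Since the centers were arbitrary, the claim follows. ∎

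### B.3 Proof of Theorem 3.2

The upper bound is contained in Lemma B.1.

**Lower bound.** Suppose there are $V_j$ with $\omega_j>0$ and $\varepsilon_j\log(2+1/\omega_j)/\omega_j\to0$. Then $\varepsilon_j\to0$.

Translations and the addition of affine functions change neither $\varepsilon$ nor $\omega$. We may thus assume that $V_j$ and $\nabla V_j$ vanish at $0$, and that the affine approximation error of $\nabla V_j$ on $B_1(0)$ is at least $\omega_j/2$. Along a subsequence, $V_j\to V$ in $\mathcal C^1_{\rm loc}$. The means of the tilted measures converge by dominated convergence, and their modes converge by uniform strong convexity. So $V$ has $\varepsilon=0$, and it is a quadratic by Theorem 3.1. Hence $\omega_j\to0$.

Take $r_j=1/(2C_0\omega_j)$ in (14) and divide by $\omega_j$. For large $j$, this gives
$$\frac12\le C_0\,\frac{\varepsilon_j\log r_j}{\omega_j}+2C_0^2\,\frac{\omega_j(r_j)}{r_j}.$$
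The first term tends to zero by assumption, and the second by Lemma B.3. This is a contradiction.

If $d=1$ and only $\varepsilon_j/\omega_j\to0$, we again obtain $\omega_j\to0$. This contradicts $\omega_j\le C(\varepsilon_j+\omega_j^2)$.

**Sharpness.** Let $V=\frac12|x|^2+h$ with $h$ smooth and $|\nabla^2h|\le\frac12$. Taking $\phi$ constant and linear in (10) gives
$$g(y)-\nabla V(y)=\mathbb E_y\nabla h(X)-\nabla h(y),\qquad|H(y)^{-1}-\mathrm{Id}|\le C\big(|\nabla^2h(y)|+\|\nabla^3h\|_\infty\big).\tag{17}$$
For $h=a\sin x_1$ with $a\downarrow0$, (15) and (17) show that the first component of $g(y)-\nabla V(y)$ is $a(e^{-1/2}-1)\cos y_1+\mathcal O(a^2)$. Thus $\varepsilon$ and $\omega$ are both comparable to $a$, and the upper bound is attained.

For the lower bound with $d\ge2$, we adapt the classical counterexample to endpoint Schauder estimates. Let $\chi$ be smooth, equal to $1$ on $B_{1/2}(0)$, and zero outside $B_1(0)$. For $J\in\mathbb N$, put
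$$h(x)=a2^{-J}\,(x_1^3-3x_1x_2^2)\sum_{j=1}^J\chi(2^{-j}x).$$
Let $N=N(x)$ be the number of $j\in\{1,\dots,J\}$ with $|x|<2^j$. Only these $N$ summands contribute at $x$, and $|x|<2^{J-N+1}$ if $N\ge1$. By homogeneity of the cubic,
$$|\nabla^2h|\le CaN2^{-N},\qquad|\nabla^3h|\le CaN2^{-J},\qquad|\nabla^4h|\le Ca2^{-J}.$$
The cubic is harmonic, so the Laplacian of the $j$-th summand is supported in $\{2^{j-1}\le|x|\le2^j\}$. Hence also $|\nabla\Delta h|\le Ca2^{-J}$.

Fix $a$ so small that $|\nabla^2h|\le\frac12$ for all $J$. On $B_1(0)$ all cutoffs equal one, and so $\omega$ is comparable to $J2^{-J}$. On the other hand, a Taylor expansion in (17) gives
$$g(y)-\nabla V(y)=\tfrac12\nabla\Delta h(y)+\tfrac12\sum_{k,l}\big(H(y)^{-1}-\mathrm{Id}\big)_{kl}\,\partial_{kl}\nabla h(y)+\mathcal O(2^{-J}).$$
Its norm is at most $C2^{-J}(1+N^22^{-N}+J^22^{-J})\le C2^{-J}$. Therefore $\varepsilon\le C\omega/J\le C\omega/\log(2+1/\omega)$. ∎

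### B.4 Proof of Corollary 3.3

**Part 1.** A $\gamma$-Hölder Hessian gives $W(\sigma)=\mathcal O(\sigma^{1+\gamma})$, and the rate follows from Theorem 3.2.

Conversely, assume the rate, so that $\varepsilon=\mathcal O(\sigma^\gamma)$. Put $m(\sigma)=\tau W(\sigma)/\sigma\le\kappa$. By Theorem 3.2, $m(\sigma)\to0$ as $\sigma\to0$. Inequality (14) reads
$$m(\sigma)\le C_0\big(\varepsilon\log r+r\,m(\sigma)^2+r^{-1}m(r\sigma)\big).$$
Fix $r\ge2$ with $4C_0r^{\gamma-1}\le1$. For $\sigma$ below some $\sigma_0$, the quadratic term is at most $m(\sigma)/2$. With $C'$ independent of $\sigma$, we get
$$\sigma^{-\gamma}m(\sigma)\le C'+\tfrac12(r\sigma)^{-\gamma}m(r\sigma).$$
Iterating until the argument exceeds $\sigma_0$ gives $\sigma^{-\gamma}m(\sigma)\le2C'+\kappa\sigma_0^{-\gamma}$ for all $\sigma>0$. Now apply (F7).

**Part 2.** Along a sequence $\sigma_j\to0$, we have $\varepsilon_j/\sigma_j=\alpha_j\,\mathrm{err}_j/\tau\to0$. By Theorem 3.2, $\omega_j\to0$. Lemma B.3 with $r_j=1/\sigma_j$ gives $\tau W(1)=\omega_j(r_j)/r_j\to0$. So $W(1)=0$, and $\nabla\mathcal E$ is affine. ∎

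## Appendix C. Proof details for Theorem 3.4

Put $U(x)=\alpha\mathcal E(\sigma x)$ and $p=\tau/(\alpha\sigma^2)$. After adding a constant, we may assume $\min U=0$. Here $\Omega=\mathbb R^d$, and constants may depend on $U$ and $p$.

### C.1 Implicit steps

Condition (1) says that each $y$ minimizes $V_p-\langle g(y),\cdot\rangle$, where $V_p=pU+\frac12|x|^2$. As in the first paragraph of the proof of Proposition 5.1, $V_p$ is smooth and convex with $\nabla V_p=g$, and
$$\mu_y(dx)=Z^{-1}e^{-D_{V_p}(x,y)+(p-1)U(x)}dx$$
with $Z$ independent of $y$.

**The case $p<1$.** Given $z$, let $y$ minimize $pU+\frac14|\cdot-z|^2$. Then $D_{V_p}(x,y)\ge\frac14|x-y|^2$ for all $x$. Since $z=y+2p\nabla U(y)$, we have $|y|\to\infty$ as $|z|\to\infty$. By A3 and dominated convergence,
$$Z\le\int e^{-|u|^2/4-(1-p)U(y+u)}du\to0,$$
which is impossible.

**The case $p>1$.** Now $V=\frac1pV_p+\frac{p-1}{2p}|x|^2$ is convex, so $\mu_y$ is log-concave. By (F2), its density at $y$ satisfies $Z^{-1}e^{(p-1)U(y)}\le C(\det\nabla^2V_p(y))^{1/2}$. The inequality of arithmetic and geometric means gives
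$$d+p\Delta U\ge c\,e^{bU},\qquad b=2(p-1)/d.$$
We conclude with the Keller–Osserman barrier argument. Given $x_0$, put $\zeta(x)=1-|x-x_0|^2$, and let $\bar x$ maximize $bU+2\log\zeta$ on $\{\zeta>0\}$. Then $b\Delta U(\bar x)\le(4d+8)\zeta(\bar x)^{-2}$, and so
$$e^{bU(x_0)}\le\zeta(\bar x)^2e^{bU(\bar x)}\le C.$$
Thus $U$ is bounded, contradicting A3. Hence $p=1$, and Theorem 3.1 applies. ∎

### C.2 Explicit steps

For the stated objectives, the identity follows by completing the square. Conversely, suppose that $T(z)=z-\tau\nabla\mathcal E(z)$ for all $z$. Let $\psi=e^{-U}\le1$, and let $G$ denote convolution with $\mathcal N(0,\mathrm{Id})$. The hypothesis reads $\nabla\log G\psi=p\nabla\log\psi$, that is,
$$G\psi=\lambda\psi^p$$
for a constant $\lambda>0$. For $p<1$ this is a form of the static $p$-adic string equation, whose Gaussian solution is classical [4].

Evaluating at a minimizer of $U$ shows that $\lambda<1$. If $p\ge1$, then $G^n\psi\le\lambda^n$ for all $n$, which contradicts $G^n\psi(0)\ge cn^{-d/2}$. So $p<1$.

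Put $\varphi=\psi^p$. By A3, $\lambda^{-1}\psi\le\frac12\varphi+C\mathbf 1_B$ for some ball $B$. Hence $\varphi\le\frac12G\varphi+CG\mathbf 1_B$, and iteration gives $\varphi\le C\sum_{k\ge1}2^{-k}G^k\mathbf 1_B$. In particular, $\int(1+|x|^2)\varphi\,dx<\infty$.

Let $(X,Y)$ have density proportional to $\psi(x)\psi(y)e^{-|x-y|^2/2}$. Both marginals are proportional to $\psi^{1+p}\le\varphi$, so $X$ and $Y$ have the same law and are square integrable. By hypothesis,
$$\mathbb E[X\mid Y]=Y-p\nabla U(Y),$$
so $\nabla U(Y)$ and $\nabla U(X)$ are square integrable too. Integration by parts gives $\mathbb E[\nabla U(X)+X-Y\mid Y]=0$, and thus $\mathbb E[\nabla U(X)\mid Y]=p\nabla U(Y)$.

The map $u(x)=(1-p)x-p\nabla U(x)$ therefore satisfies $\mathbb E[u(X)\mid Y]=u(Y)$. It follows that
$$\mathbb E|u(X)-u(Y)|^2=\mathbb E|u(X)|^2-\mathbb E|u(Y)|^2=0.$$
The joint density is positive and $u$ is continuous, so $u$ is constant. Hence $\nabla^2\mathcal E=\Lambda\,\mathrm{Id}$ with $\alpha\sigma^2\Lambda=(1-p)/p>0$, which is the claim. ∎
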